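\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\eqlaw}{\overset{\mathrm{Law}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{One Projection Suffices: A Short Proof that\\ Common and Salient Factors Are Identifiable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Contrastive Analysis, a representation is split into a part shared by two populations and a part that occurs in only one. Soumm et al.\ showed that such a split, when additive, is identifiable from a binary label. Their proof uses analytic continuation, differentiation of a joint characteristic function, and Fourier uniqueness for signed measures. We give a proof of about ten lines that needs none of these. A single linear projection shows that the error of the learned split is independent of the learned common code. Adding the error to that code leaves its law unchanged, so the error is zero. The argument also removes the moment assumptions of the original proof.
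\end{abstract}

\section{Introduction}

Many questions in representation learning come down to comparing a population of interest with a control population. \textbf{Contrastive Analysis (CA)} \cite{abid2018,abid2019,severson2019} models this with a \emph{common} factor, present in every sample, and a \emph{salient} factor, present in the \emph{target} samples ($Y=1$) and switched off in the \emph{background} samples ($Y=0$). In brain scans, for instance, anatomy is common and a tumor is salient. The label $Y$ is the only supervision, so it is not obvious that a learned split must agree with the true one.

Soumm, Fournier Montgieux, He, Gori and Newson \cite[Thm.~1]{soumm2026} proved that it must, in an additive model where the true factors lie in two unknown complementary subspaces. They ask that the two learned codes be independent, that they add up to the input, and that the salient code be zero exactly on the background. Their proof finds the law of each code and then uses a Fourier computation to pass to almost sure equality.

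In this note, \textbf{we show that the law of the common code is all one needs}. This law places the code in the true common subspace, and projecting onto that subspace reduces the theorem to a three-line calculation. The note makes three contributions:
\begin{itemize}[leftmargin=*,topsep=2pt,itemsep=1pt]
\item \textbf{A short proof}: App.~\ref{app:main} proves identifiability from scratch. About characteristic functions, it uses only that they are continuous and that they multiply over independent sums.
\item \textbf{Weaker hypotheses}: Thm.~\ref{thm:main} assumes no moments, allows randomized encoders, and requires the true common factor to be independent only of the label.
\item \textbf{Nonlinear supports}: the argument of \cite{soumm2026} also applies, under its moment assumption, when the factors range over sets that are not subspaces. Prop.~\ref{prop:nonlinear} recovers this case too, again without the Fourier computation.
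\end{itemize}

\section{Related Works}

\paragraph{Identifiability in contrastive analysis.}
Lopez et al.\ \cite{lopez2024} study contrastive models with Gaussian latent variables. They show that the two latent blocks are not identifiable under general nonlinear mixing, and that they are identifiable, up to blockwise transformations, under continuous injective piecewise affine mixing. The additive theorem considered here is due to Soumm et al.\ \cite{soumm2026}, and theirs is the only earlier proof of it that we know. We keep its opening observation, that conditioning on the background gives the law of the common code. The leakage variable $L$ and the division by a characteristic function near the origin also appear there. Our addition is the projection, which makes the rest of that proof unnecessary.

\paragraph{Laws invariant under an independent shift.}
Our proof ends with a classical fact: if $U$ and $V$ are independent and $U+V\eqlaw U$, then $V=0$ almost surely. This is an elementary case of the convolution equation of Choquet and Deny \cite{choquet1960} and a standard exercise on characteristic functions \cite{durrett,usc2016}. A related lemma is used in independent component analysis \cite[Lemma~10]{eriksson}. We claim no novelty for this fact or for its proof, which we write out in full.

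\section{Theoretical Analysis}
\label{sec:theory}

All random variables are defined on one probability space, and relations between them are understood almost surely.

\subsection{Additive Model and Identifiability}

\paragraph{Factors and codes.}
In the model of \cite{soumm2026}, a sample is generated from independent variables $S$ and $C$. The background is the event $\{Y=0\}=\{S=0\}$, which has positive probability. The sample is represented by a vector $Z=Z_S+Z_C\in\R^d$. The \emph{factors} $Z_S=\varphi_S(S)$ and $Z_C=\varphi_C(C)$ lie in complementary subspaces, and $\varphi_S(0)=0$. In particular, $Z_C\indep Y$, and $Z_S=0$ on the background. An encoder that does not know the subspaces outputs \emph{codes} $\hat Z_S,\hat Z_C$, which may a priori lie anywhere in $\R^d$.

\begin{theorem}[Identifiability without moments]
\label{thm:main}
Let $\R^d=\mathcal S\oplus\mathcal C$ be a direct sum of linear subspaces, and let $Z=Z_S+Z_C$ with $Z_S\in\mathcal S$ and $Z_C\in\mathcal C$. Let $Y$ be a binary label such that $\Prob(Y=0)>0$, $Z_C\indep Y$, and $Z_S=0$ on $\{Y=0\}$. Suppose that two random vectors $\hat Z_S,\hat Z_C\in\R^d$ obey:
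\begin{enumerate}[leftmargin=1cm,topsep=2pt,itemsep=0pt]
\item \textbf{Reconstruction:} $\hat Z_S+\hat Z_C=Z$;
\item \textbf{Pinning:} $\{\hat Z_S=0\}=\{Y=0\}$;
\item \textbf{Independence:} $\hat Z_S\indep\hat Z_C$.
\end{enumerate}
Then $\hat Z_S=Z_S$ and $\hat Z_C=Z_C$ almost surely.
\end{theorem}

This contains \cite[Thm.~1]{soumm2026}, and App.~\ref{app:main} gives the proof. Its key point is that the leakage $L=\hat Z_S-Z_S$, which seems to involve the unknown factor $Z_S$, is a fixed linear function of $\hat Z_S$ alone. It is therefore independent of $\hat Z_C$.

\paragraph{Comparison with the original proof.}
After obtaining $\hat Z_C\eqlaw Z_C$, the proof in \cite{soumm2026} cancels this law from a convolution to get $\hat Z_S\eqlaw Z_S$. Cancellation fails for general laws \cite[Ch.~XV.2]{feller}, so a moment-generating function is assumed at that point, on the grounds that the tokens in the application are bounded. The projection avoids this step, and with it the assumption. Tab.~\ref{tab:compare} lists what each proof uses.

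\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\smallskip
\begin{tabular}{lcc}
\toprule
Ingredient & Soumm et al.\ \cite{soumm2026} & App.~\ref{app:main}\\
\midrule
Conditioning on the background & yes & yes\\
Dividing by a characteristic function near $0$ & yes & yes\\
Projecting the codes onto $\mathcal C$ & no & yes\\
Moment-generating function and analytic continuation & yes & no\\
Differentiating a joint characteristic function & yes & no\\
Fourier uniqueness for signed measures & yes & no\\
Conditional expectation given $Z$; deterministic encoder & yes & no\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Nonlinear Supports}

The theorem of \cite{soumm2026} is formulated for subspaces, but its proof uses them only to know that $Z_S$ is a function of $Z$. The next statement retains that extra generality under the same moment assumption. It is not needed for Thm.~\ref{thm:main}.

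\begin{proposition}[Nonlinear supports]
\label{prop:nonlinear}
In Thm.~\ref{thm:main}, drop the subspaces $\mathcal S$ and $\mathcal C$. Assume instead that $Z_S=h(Z)$ for a Borel map $h$, that $Z_S\indep Z_C$, and that $\E[e^{\langle t,Z_S\rangle}]<\infty$ for all $t$ near $0$. Then $\hat Z_S=Z_S$ and $\hat Z_C=Z_C$ almost surely.
\end{proposition}

See App.~\ref{app:nonlinear} for the proof. The marginal laws are found essentially as in \cite{soumm2026}. The whole second step of that proof is then replaced by one remark: the identity $Z_S=h(Z_S+Z_C)$ is a property of the joint law of the factors, so the codes satisfy it as well.

\section{Conclusion and Future Work}

Additive common and salient factors are identifiable because the background fixes the law of the common code, and any leakage would be an independent shift preserving that law. For factors in complementary subspaces, this needs no regularity assumption. We have not determined whether the moment assumption can also be dropped from Prop.~\ref{prop:nonlinear}. It would also be useful to bound the leakage when the three constraints hold only approximately, as they do after training.

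\appendix
\section{Theory}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

For reference, we label the assumptions:
\begin{enumerate}[label=\textbf{H\arabic*},topsep=2pt,itemsep=0pt]
\item \textbf{(Direct sum):} $Z=Z_S+Z_C$ with $Z_S\in\mathcal S$, $Z_C\in\mathcal C$ and $\R^d=\mathcal S\oplus\mathcal C$.
\item \textbf{(Background):} $\Prob(Y=0)>0$, $Z_C\indep Y$, and $Z_S=0$ on $\{Y=0\}$.
\item \textbf{(Reconstruction):} $Z=\hat Z_S+\hat Z_C$.
\item \textbf{(Independence):} $\hat Z_S\indep\hat Z_C$.
\item \textbf{(Pinning):} $\{\hat Z_S=0\}=\{Y=0\}$.
\end{enumerate}
The appendix of \cite{soumm2026} has, in place of H2 and H5, the conditions $Z_S\indep Z_C$, $\Prob(Z_S=0)>0$ and $\{\hat Z_S=0\}=\{Z_S=0\}$. These imply H2 and H5 for $Y=\mathbf 1\{Z_S\neq0\}$, so that formulation is covered too.

\begin{proof}
\textbf{Step 1: The law of the common code.}
The event $\{Y=0\}$ is independent of $Z_C$ by H2, and of $\hat Z_C$ by H4 and H5. On this event $\hat Z_S=Z_S=0$, so $\hat Z_C=Z=Z_C$. Hence, for every Borel set $A\subseteq\R^d$,
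\begin{equation}
\label{eq:law}
\Prob(\hat Z_C\in A)=\Prob(\hat Z_C\in A\mid Y=0)=\Prob(Z_C\in A\mid Y=0)=\Prob(Z_C\in A).
\end{equation}

\medskip\noindent\textbf{Step 2: Projection.}
Taking $A=\mathcal C$ shows that $\hat Z_C\in\mathcal C$. Applying to H3 the linear projection $\Pi$ onto $\mathcal C$ along $\mathcal S$ therefore gives
\begin{equation}
\label{eq:proj}
Z_C=\hat Z_C+L,\qquad\text{where } L:=\Pi\hat Z_S \text{ is independent of } \hat Z_C \text{ by H4}.
\end{equation}

\medskip\noindent\textbf{Step 3: The leakage is zero.}
By \eqref{eq:law}, $Z_C$ and $\hat Z_C$ have the same characteristic function $\phi$. By \eqref{eq:proj}, $\phi(t)=\phi(t)\,\E[e^{i\langle t,L\rangle}]$. Since $\phi$ is continuous and $\phi(0)=1$, we get $\E[\cos\langle t,L\rangle]=1$ for all small $t$. Take $t=e_j/n$, with $e_j$ the $j$-th coordinate vector. As $\cos\le1$, we have $L_j\in2\pi n\mathbb Z$ almost surely for every large integer $n$, which forces $L_j=0$. Thus $\hat Z_C=Z_C$ by \eqref{eq:proj}, and $\hat Z_S=Z-\hat Z_C=Z_S$.
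\end{proof}

\paragraph{Bounded tokens.}
If $\E\|Z_C\|^2<\infty$, as for the bounded tokens of \cite{soumm2026}, Step~3 needs no characteristic functions. By \eqref{eq:law}, $\hat Z_C$ and $L=Z_C-\hat Z_C$ are square integrable. Then \eqref{eq:proj} and \eqref{eq:law} give
\[
\operatorname{Cov}(L)=\operatorname{Cov}(Z_C)-\operatorname{Cov}(\hat Z_C)=0.
\]
So $L$ is constant, and the constant is $0$ because $L=0$ on $\{Y=0\}$.

\paragraph{Step 3 is a special case of the theorem.}
Any proof of Thm.~\ref{thm:main} also proves the classical fact behind Step~3. Indeed, let $U,V$ be independent real variables with $U+V\eqlaw U$, and let $Y$ be a fair coin independent of $(U,V)$. With the coordinate axes of $\R^2$ as subspaces, the vectors
\[
Z_S=(Y,0),\qquad Z_C=(0,U+YV),\qquad \hat Z_S=(Y,YV),\qquad \hat Z_C=(0,U)
\]
satisfy H1--H5. The conclusion of the theorem reads $YV=0$, which is equivalent to $V=0$ almost surely.

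\subsection{Proof of Proposition~\ref{prop:nonlinear}}
\label{app:nonlinear}

Write $\phi_W(t)=\E[e^{i\langle t,W\rangle}]$. We use three textbook results.
\begin{enumerate}[(a),topsep=2pt,itemsep=0pt]
\item If the characteristic function of a real variable $W$ is infinitely differentiable near $0$, then $W$ has moments of all orders and $\E[W^k]=i^{-k}\phi_W^{(k)}(0)$ \cite[Sec.~6.4]{chung}.
\item A law on $\R$ whose moment-generating function is finite near $0$ is the only law with its moments \cite[Sec.~30]{billingsley}.
\item (Cram\'er--Wold) The law of a random vector $W$ is determined by the laws of $\langle u,W\rangle$, $u\in\R^d$ \cite[Sec.~29]{billingsley}.
\end{enumerate}

\begin{proof}
\textbf{Step 1: The joint laws agree.}
The derivation of \eqref{eq:law} did not use the subspaces, so $Z_C$ and $\hat Z_C$ again share a characteristic function $\phi$. Independence gives $\phi_{\hat Z_S}\phi=\phi_Z=\phi_{Z_S}\phi$, hence $\phi_{\hat Z_S}=\phi_{Z_S}$ near $0$. The right-hand side is smooth because $Z_S$ has all moments. For each $u$, the variables $\langle u,\hat Z_S\rangle$ and $\langle u,Z_S\rangle$ therefore have the same moments by (a), and the same law by (b). By (c), $\hat Z_S\eqlaw Z_S$. Each pair has independent components, so $(\hat Z_S,\hat Z_C)\eqlaw(Z_S,Z_C)$.

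\medskip\noindent\textbf{Step 2: Transfer.}
Evaluating the two joint laws on the Borel set $\{(a,b):a=h(a+b)\}$ gives
\[
\Prob\bigl(\hat Z_S=h(\hat Z_S+\hat Z_C)\bigr)=\Prob\bigl(Z_S=h(Z_S+Z_C)\bigr)=1.
\]
Both sums equal $Z$, so $\hat Z_S=h(Z)=Z_S$, and then $\hat Z_C=Z_C$.
\end{proof}

\end{document}
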